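# Linear-Size Consensus Databases Exist Exactly for Head-Dominated Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several sources each submit a database, and we want a single database whose answers to a query reflect theirs. We ask how large it must be when the aggregator is arbitrary and may invent facts and marked nulls. We prove a dichotomy for all constant-free conjunctive queries, taken in minimal form and with self-joins allowed. If the query is head-dominated, a database of linear size returns exactly the answers common to all sources. Otherwise there is a $\delta>0$ with the following property. For any $n\ge2$ sources of total size $N$, every aggregator of size $O(N^{1+\delta})$ that keeps the unanimous answers returns, on some profile, an answer supported by at most one source. The proof uses no independence axiom and no complexity assumption. We then classify the proper monotone voting rules that can be applied to the answers in linear size: depending on the query, these are all rules, the oligarchies, or the dictatorships. Finally, for acyclic queries that are not head-dominated, the optimal size exponent for returning the common answers tends to a fractional edge cover number as $n$ grows.

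## 1 Introduction

A database assembled from several sources is meant to be queried. Belardinelli and Grandi [3] therefore asked when an aggregator $F$ on databases commutes with a query $\varphi$, in the sense that

$$\mathit{ans}(F(D_1,\dots,D_n),\varphi)=F^*(\mathit{ans}(D_1,\varphi),\dots,\mathit{ans}(D_n,\varphi))\tag{1}$$

for a rule $F^*$ on answers. Their Questions 11 and 12 ask which query languages and which rules $F^*$ make this possible. They also left open whether the impossibility theorems of graph aggregation have counterparts for databases.

An aggregator that may create nulls escapes the familiar paradoxes of fact-by-fact voting. The direct product of the sources satisfies (1) for every conjunctive query, with $F^*$ the intersection (cf. [15]). But the product of $n$ sources of total size $N$ can have order $N^n$ facts, so it is hardly a summary of them. A merge rule of linear size is proposed in [3] and is stated to commute with all conjunctive queries. That statement is incorrect (Example 2), and we show that no rule of near-linear size can replace it.

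**Our Contribution.** We answer these questions for aggregators of linear size, with no other assumption on $F$. Queries are constant-free and in minimal form, and voting rules are proper and monotone.

- *A dichotomy* (Theorems 6 and 7). A finite set of conjunctive queries commutes with the intersection of answers in linear size if and only if all its members are head-dominated. Otherwise, even in size $O(N^{1+\delta})$, keeping the unanimous answers forces the aggregator to return, on some profile, an answer with at most one supporter.
- *An Arrow-type classification* (Theorem 9). For each conjunctive query, the voting rules available in linear size are all rules, the oligarchies, or the dictatorships. It is decidable which case holds. Theorem 10 treats non-oligarchic rules for unions of conjunctive queries.
- *The size of the blow-up* (Theorem 11). For acyclic queries that are not head-dominated, we determine the optimal exponent for the intersection up to an additive $O(1/n)$. The same bounds hold for majority whenever majority can be implemented at all.

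**Related Work.** The impossibility theorems for binary evaluations [5] and for graphs [6] rest on independence. Here a bound on size takes its place.

Head domination was introduced by Kimelfeld, Vondrák and Williams [13] for deletion propagation. The closest work to ours is by Hu and Sintos [11] and by Esmailpour, Glavic, Hu and Sintos [8]. They use head domination to classify the computational complexity of finding a smallest database with prescribed answers. Their results concern self-join-free queries, and their hardness results assume $\mathrm P\neq\mathrm{NP}$. We prove unconditionally that small databases do not exist.

Our main lower bound adapts cell sampling from the theory of data structures [17, 14]; see [19] for lower bounds on certificates. It also uses a change of measure by planting, as in [16]. The acyclic bound extends to join trees the argument of Nechiporuk, Mehlhorn and Pippenger for matrices without large rectangles (see [12]). Canonical instances [9] and the tagging of values by variables [10] are standard tools.

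**Structure of the Paper.** Sections 2 and 3 give the definitions. Section 4 proves the dichotomy, Section 5 treats voting rules, and Section 6 treats acyclic queries. Section 7 concludes.

## 2 Preliminaries on Databases

Fix a finite schema and two disjoint, countably infinite sets of *constants* and *marked nulls*. An *instance* $D$ is a finite set of facts over these values, and $|D|$ is the number of its facts. Homomorphisms between instances fix all constants. We write $[L]=\{1,\dots,L\}$, and $\pi_H$ for the projection onto the coordinates in $H$.

**Definition 1 (Queries).** A *conjunctive query* (CQ) $\varphi(\vec x)$ is a nonempty finite set of relational atoms over variables, together with a tuple $\vec x$ of distinct *free* variables that occur in these atoms. The other variables are *existential*. A *match* in $D$ is an assignment $g$ that sends every atom to a fact of $D$. The set $\mathit{ans}(D,\varphi)$ consists of the tuples $g(\vec x)$, for $g$ a match, that contain no null. A *union of conjunctive queries* (UCQ) is a finite disjunction of CQs with the same $\vec x$.

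These are the usual certain answers. A relation symbol may occur in several atoms.

A CQ is *minimal* if each of its endomorphisms that fixes $\vec x$ is an automorphism. A UCQ is minimal if its disjuncts are minimal and none maps into another by a homomorphism fixing $\vec x$. Every query has a computable minimal form with the same answers [4, 18]. **All queries below are minimal.**

**Definition 2 (Head Domination).** Call two atoms of a CQ adjacent if they share an existential variable. The connected classes of atoms are the *components*, and $H(C)$ is the set of free variables of a component $C$. The query is *head-dominated* if for each component $C$ some atom of the query contains $H(C)$. It is *guarded* if some atom contains all free variables.

For a set $H$ of variables, let $\rho^*(H)$ be its fractional edge cover number by the atoms of $\varphi$. By duality, this is the maximum of $\sum_{x\in H}\lambda_x$ over nonnegative weights on $H$ that sum to at most 1 within each atom. The bound of Atserias, Grohe and Marx [1] gives

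$$|\pi_H\,\mathit{ans}(D,\varphi)|\le |D|^{\rho^*(H)}.\tag{2}$$

The *width* $w(\varphi)$ is the maximum of 1 and all the numbers $\rho^*(H(C))$. It equals 1 exactly when $\varphi$ is head-dominated, because the weights $1/(|H|-1)$ are feasible when no atom contains $H$.

**Example 1.** The queries $\exists y\,(R(x,y)\wedge P(y))$ and $R(x,y)\wedge S(y,z)$ are head-dominated. The query $\exists y\,(R(x,y)\wedge S(y,z))$ has width 2. The star $\exists y\bigwedge_{j\le k}R_j(x_j,y)$ has width $k$.

We will also use the following form of Markov's inequality. If a random variable $X\in[0,1]$ has mean at least $\mu$, then

$$\Pr[X\ge\mu/2]\ge\mu/(2-\mu).\tag{3}$$

## 3 Aggregators and Axioms

A *profile* is a tuple $\vec D=(D_1,\dots,D_n)$ of instances without nulls, one for each agent. Its size is $N=\sum_i|D_i|$.

**Definition 3 (Aggregator).** An *aggregator* for $n$ agents is any function $F$ from profiles to instances, possibly with nulls. For $e\ge1$, it has *size* $O(N^e)$ if $|F(\vec D)|\le c(N+1)^e$ for some constant $c$ and all profiles.

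Constants in asymptotic notation may depend on the schema, the queries, $n$ and $F$. An aggregator that only keeps facts of the sources has linear size.

The *support* of a tuple is the number of agents $i$ such that it lies in $\mathit{ans}(D_i,\varphi)$. We use two axioms, each required on all profiles.

**Unanimity on answers ($U$):** every tuple of support $n$ is in $\mathit{ans}(F(\vec D),\varphi)$.

**$K$-groundedness on answers ($G_K$):** every tuple in $\mathit{ans}(F(\vec D),\varphi)$ has support at least $K$.

Axioms $U$ and $G_1$ are the unanimity and groundedness of $F^*$ considered in [3], and dictatorships satisfy both. Axiom $G_2$ only asks that no answer rest on a single source. Neither axiom presupposes that a function $F^*$ as in (1) exists.

**Definition 4 (Voting Rule).** A *voting rule* is a nonempty family $\mathcal W$ of *winning* subsets of $[n]$ that is monotone (closed under supersets) and proper (any two members intersect). It is an *oligarchy* if it has a single minimal member, and a *dictatorship* if that member is a singleton. An aggregator *implements* $\mathcal W$ for $\varphi$ if it always returns exactly the tuples whose supporters form a winning set.

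The intersection rule is $\mathcal W=\{[n]\}$. The majority rule consists of the sets with more than $n/2$ members.

**Example 2.** The merge rule of [3] combines one tuple from each source and writes $\bot$ wherever they disagree. Each fact it produces is a fact of $D_1$ with some entries replaced by $\bot$, so it has linear size. Let $\varphi=\exists y\,(R(x,y)\wedge S(y,z))$ and

$$D_1=\{R(a,1),S(1,b),R(a',2),S(2,b')\},\qquad D_2=\{R(a,3),S(3,b),R(a',4),S(4,b')\}.$$

Both sources answer $\{(a,b),(a',b')\}$. The merged instance contains $R(a,\bot)$ and $S(\bot,b')$. If $\bot$ joins with itself, it returns $(a,b')$, which has support 0. If not, it returns nothing. So Lemma 16 of [3] fails as stated.

**Question 1.** *For which queries does some aggregator of linear size satisfy $U$ and $G_2$? Which voting rules can be implemented in linear size?*

## 4 Aggregation and Query Answering

We begin with the construction. Let $\varphi(\vec x)$ be a CQ and $J$ a finite set of tuples of constants of length $|\vec x|$. The *canonical instance* $\Lambda_\varphi(J)$ has one *block* for each component $C$ and each $u\in\pi_{H(C)}J$. The block is a copy of $C$ with the free variables replaced by $u$ and the existential variables replaced by fresh nulls.

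Clearly $J\subseteq\mathit{ans}(\Lambda_\varphi(J),\varphi)$. A block maps homomorphically into every instance that has an answer extending $u$. Blocks share no nulls, so such maps can be combined. Hence

$$J\subseteq \mathit{ans}(D,\varphi)\quad\text{implies}\quad \mathit{ans}(\Lambda_\varphi(J),\varphi)\subseteq \mathit{ans}(D,\varphi).\tag{4}$$

**Theorem 2.** *Let $\Phi$ be a finite set of CQs, each with at most $m$ atoms and width at most $w$, and let $0\le r<n$. There is an anonymous, polynomial-time aggregator of size $O(N^w)$ that, for every $\varphi\in\Phi$, returns all tuples of support at least $n-r$ and only tuples of support at least $n-mr$. For $r=0$ it implements the intersection rule.*

*Proof.* Let $J_\varphi$ be the set of tuples of support at least $n-r$ for $\varphi$. Output the union of the instances $\Lambda_\varphi(J_\varphi)$, with disjoint sets of nulls. Since $J_\varphi\subseteq\bigcup_i\mathit{ans}(D_i,\varphi)$, the size bound follows from (2).

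Each block maps into all but at most $r$ sources. The image of a match lies in at most $m$ blocks, and the union of these blocks maps into all but at most $mr$ sources. ∎

For the lower bounds we need to turn combinatorial relations into sources. Let $\varphi$ be a disjunct of a UCQ $\psi$, possibly its only one. Let $C$ be a component of $\varphi$ with at least two atoms, and put $H=H(C)$. For an atom $\alpha$ of $\varphi$, let $H_\alpha$ be the set of variables of $H$ that occur in $\alpha$.

A *grid* is a product $\Omega=\prod_{x\in H}V_x$ of finite nonempty sets. We regard pairs (variable, value) as constants. For $v\in\Omega$, the *grid tuple* $\hat v$ has entry $(x,v_x)$ at each $x\in H$ and entry $(x,*)$ at every other free variable $x$. A set $B\subseteq\Omega$ is *closed* if it contains every $v\in\Omega$ such that $\pi_{H_\alpha}v\in\pi_{H_\alpha}B$ for all $\alpha\in C$.

**Lemma 3.** *For any finite family $(B_c)_{c\in\Gamma}$ of closed sets there is an instance $D$ without nulls such that $\hat v\in\mathit{ans}(D,\psi)$ if and only if $v\in\bigcup_cB_c$, and*

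$$|D|\le|\Gamma|\sum_{\alpha\in C}|\pi_{H_\alpha}\Omega|+\sum_{\alpha\in\varphi\setminus C}|\pi_{H_\alpha}\Omega|.$$

*Proof.* For $c\in\Gamma$ and $v\in B_c$, let $g_{c,v}$ send $\vec x$ to $\hat v$, each existential variable $y$ of $C$ to $(y,c)$, and every other existential variable $y$ to $(y,*)$. Let $D$ be the union of the images $g_{c,v}(\varphi)$. The size bound and the "if" direction are immediate.

Conversely, let $g$ be a match of some disjunct with $g(\vec x)=\hat v$. The map $\tau$ that sends each pair to its first entry is a homomorphism from $D$ to $\varphi$, and $\tau\circ g$ fixes $\vec x$. By minimality, the disjunct is $\varphi$ and $\tau\circ g$ is an automorphism. Composing $g$ with the inverse of this automorphism, we may assume that $\tau\circ g$ is the identity.

Each fact $g(\alpha)$ has the form $g_{c,v'}(\beta)$ with $v'\in B_c$, and applying $\tau$ gives $\beta=\alpha$. Every atom of $C$ has an existential variable, whose value determines $c$. Since $C$ is connected, all its atoms have the same $c$. Thus $\pi_{H_\alpha}v\in\pi_{H_\alpha}B_c$ for all $\alpha\in C$, and so $v\in B_c$. ∎

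The sources will look at a tuple through different hash functions, which must be nearly independent.

**Lemma 4.** *For positive integers $n,b,q,L$ there are maps $h_1,\dots,h_n:[L]\to[q]$ with the following property. If they are applied coordinatewise to a uniform $u\in[L]^b$, then for all $Y_1,\dots,Y_n\subseteq[q]^b$,*

$$\Pr[\,h_i(u)\in Y_i\text{ for all }i\,]\le\prod_i\frac{|Y_i|}{q^b}+b\sqrt{nq/L}.$$

*Proof.* Put $\varepsilon=\sqrt{nq/L}$ and choose all values $h_i(l)$ independently and uniformly. For $b=1$ and fixed sets $Y_i$, the left side is an average of $L$ independent indicators with mean $\prod_i(|Y_i|/q)$. By Hoeffding's inequality it exceeds this mean by more than $\varepsilon$ with probability at most $e^{-2nq}$. There are $2^{nq}$ choices of the sets, so some maps satisfy the claim for $b=1$.

Keep these maps and let $b$ be arbitrary. The $n\times b$ array $(h_i(u_j))$ has independent columns. Replace the columns, one at a time, by independent uniform elements of $[q]^n$. When the other columns are fixed, the event imposes a separate condition on each entry of the column being replaced. So each replacement lowers its probability by at most $\varepsilon$. After $b$ replacements the probability is $\prod_i(|Y_i|/q^b)$. ∎

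The next proposition is the main step. A small instance that returns all unanimous answers contains a much smaller one that still returns many answers. For random sources, no instance that small can return so many answers without returning a poorly supported one.

**Proposition 5.** *Let $\psi$ be a UCQ whose disjuncts have at most $m$ atoms each. Suppose that some disjunct has a component $C$ such that no atom of that disjunct contains $H=H(C)$. Put*

$$k=|H|,\qquad K=3m+1,\qquad \delta_0=\frac1{2Kk^2}.$$

*For every $n\ge K$ there are arbitrarily large integers $M$, each with a grid and a profile satisfying $|D_i|\le mM$, for which the following holds. Every instance with at most $M^{1+\delta_0}$ facts that returns all grid tuples of support $n$ also returns a grid tuple of support less than $K$.*

*Proof.* The component $C$ has at least two atoms. Choose $\alpha_0\in C$ that maximises $a=|H_{\alpha_0}|$, and put $b=k-a$. Then $a,b\ge1$. For a large integer $d$ let

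$$q=d^{2Kb},\qquad L=d^{2K(b+1)},\qquad M=q^bL^a.$$

We have $L^{b-1}\le q^b$, so $L^{k-1}\le M$. Also $M\le L^k\le d^{2Kk^2}$, so $M^{1+\delta_0}\le dM$. It therefore suffices to treat instances with at most $dM$ facts.

*The profile.* Let $\Omega=[L]^H$. Write its elements as $(u,z)$, where $z\in[L]^a$ is the part on $H_{\alpha_0}$ and $u\in[L]^b$ is the rest. Take $h_1,\dots,h_n$ from Lemma 4. The error term there is $b\sqrt n\,d^{-K}$. Choose independent fair bits $T_i(c,z)$ for $i\in[n]$, $c\in[q]^b$ and $z\in[L]^a$, and put

$$B_{i,c}=h_i^{-1}(c)\times\{z:T_i(c,z)=1\}.$$

These sets are closed: the first factor is a product set, and the second is a condition on $H_{\alpha_0}$. Let $D_i$ be given by Lemma 3 for the family $(B_{i,c})_c$. An atom in $C$ contributes at most $q^bL^a$ facts, and any other atom at most $L^{k-1}$. Hence $|D_i|\le mM$. The grid tuple of $(u,z)$ has support

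$$\sum_i T_i(h_i(u),z).$$

For an instance $D$, let the *row* $D[z]$ be the set of $u$ such that $D$ returns the grid tuple of $(u,z)$. Put

$$\gamma=2^{-n-2},\qquad p=d^{-3},\qquad\theta=\gamma p^m/2.$$

Call an instance a *sample* if it has at most $(m+4)M/d^2$ facts and at least $\gamma L^a/4$ of its rows have size at least $\theta L^b$. This notion does not depend on the bits $T_i$.

*Step 1: a fixed sample almost surely returns a poorly supported tuple.* Fix a sample $D'$ and a row with $|D'[z]|\ge\theta L^b$. We choose $u^1,\dots,u^s\in D'[z]$ in turn, where $s=q^b/d$.

At stage $j$ let $Y_i=\{h_i(u^1),\dots,h_i(u^{j-1})\}$, a set of density at most $1/d$ in $[q]^b$. By Lemma 4, the fraction of $u\in[L]^b$ with $h_i(u)\in Y_i$ for at least $K$ indices $i$ is at most

$$\binom nK(1+b\sqrt n)\,d^{-K}.$$

For large $d$ this is less than $\theta=\gamma d^{-3m}/2$. So we can choose $u^j\in D'[z]$ with $h_i(u^j)\in Y_i$ for fewer than $K$ indices. Call the bits $T_i(h_i(u^j),z)$ at the other indices *new*. With probability at least $2^{-n}$ all new bits are zero, and then $(u^j,z)$ has support less than $K$.

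The choices do not depend on the bits, and different stages and rows have disjoint sets of new bits. So the probability that all grid tuples returned by $D'$ have support at least $K$ is at most

$$(1-2^{-n})^{s\gamma L^a/4}\le\exp(-\gamma^2M/d).$$

*Step 2: fixing the bits.* An injective renaming of the values that occur in no grid tuple leaves all rows unchanged. So it suffices to consider samples over a fixed set of $d^{O(1)}$ values. There are $\exp(O(Md^{-2}\log d))$ of these. By Step 1 and the union bound, with probability $1-o(1)$ *every* sample returns a grid tuple of support less than $K$.

Let $A_z$ be the set of $u$ such that $(u,z)$ has support $n$, and call $z$ *rich* if $|A_z|\ge\gamma L^b$. Each grid tuple has support $n$ with probability $2^{-n}$. By (3), with probability at least $2\gamma$ these tuples make up at least a fraction $2\gamma$ of the grid. In that case at least $\gamma L^a$ values $z$ are rich. For large $d$ we can thus fix bits for which both conclusions hold.

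*Step 3: extracting a sample.* Suppose that $|D|\le dM$ and that $D$ returns all grid tuples of support $n$. For each $z$ and each $u\in A_z$, fix the image $I(u,z)\subseteq D$ of a match for the grid tuple of $(u,z)$. It has at most $m$ facts. For $S\subseteq D$, let $f_z(S)$ be the number of $u\in A_z$ with $I(u,z)\subseteq S$.

Let $E$ contain each fact of $D$ independently with probability $p$. For each rich $z$ choose $u_z\in A_z$ uniformly and independently, and put $E_z=E\cup I(u_z,z)$. For fixed sets $I\subseteq S\subseteq D$ we have $\Pr[E\cup I=S]=p^{-|I|}\Pr[E=S]$. Therefore

$$\Pr[E_z=S]\le p^{-m}\,\frac{f_z(S)}{|A_z|}\,\Pr[E=S].$$

Sum this over all $S$ with $f_z(S)<p^m|A_z|/2$. The sum is at most $1/2$. So with probability at least $1/2$,

$$f_z(E_z)\ge p^m|A_z|/2\ge\theta L^b.$$

By (3), with probability at least $1/3$ this holds for at least a quarter of the rich $z$. With probability at least $3/4$ we have $|E|\le4p|D|\le4M/d^2$. Choose an outcome in which both events occur, and put $D'=\bigcup_{z\text{ rich}}E_z$. Then

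$$|D'|\le4M/d^2+mL^a\le(m+4)M/d^2,$$

so $D'$ is a sample. By Step 2 it returns a grid tuple of support less than $K$. Since $D'\subseteq D$, so does $D$. ∎

Proposition 5 needs many agents and a high threshold. Composing an aggregator with itself removes both requirements.

**Theorem 6.** *Let $\psi$ be a UCQ with a disjunct that is not head-dominated. There is a $\delta>0$, depending only on $\psi$, such that for every $n\ge2$ no aggregator of size $O(N^{1+\delta})$ satisfies both $U$ and $G_2$ for $\psi$.*

*Proof.* Take $K$ and $\delta_0$ from Proposition 5. Put $r=\lceil\log_2K\rceil$ and choose $\delta>0$ with $(1+\delta)^r<1+\delta_0$. Suppose that $F$ is such an aggregator.

Place the profile of Proposition 5 for $n^r\ge K$ agents at the leaves of a complete $n$-ary tree of depth $r$. At each inner node, apply $F$ to the instances at the children. Then *freeze* the result, that is, replace its nulls by distinct fresh constants that occur in no grid tuple. Freezing does not change which grid tuples are returned.

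The instance at the root has $O(M^{(1+\delta)^r})$ facts, which is at most $M^{1+\delta_0}$ for large $M$. By $U$, it returns every grid tuple that all leaves return. By $G_2$, every grid tuple it returns is returned by at least $2^r\ge K$ leaves. This contradicts Proposition 5. ∎

**Theorem 7 (Dichotomy).** *For a finite set $\Phi$ of CQs and any $n\ge2$, the following are equivalent.*

1. *Every query in $\Phi$ is head-dominated.*
2. *An anonymous, polynomial-time aggregator of linear size implements the intersection rule for all queries in $\Phi$.*
3. *For every $\varepsilon>0$, some aggregator of size $O(N^{1+\varepsilon})$ satisfies $U$ and $G_2$ for all queries in $\Phi$.*

*Proof.* Theorem 2 shows that 1 implies 2, and 2 clearly implies 3. Theorem 6 shows that 3 implies 1. ∎

Atomic queries are head-dominated and can be added to $\Phi$. The null-free facts of the aggregated database are then exactly the facts common to all sources.

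## 5 Voting Rules

We now turn to the second half of Question 1. As usual in judgment aggregation, we reduce to two agents by giving the same input to whole coalitions.

**Lemma 8.** *Suppose that $F$ implements a voting rule $\mathcal W$ for a UCQ.*

1. *If $\mathcal W$ is not a dictatorship, some aggregator for two agents returns exactly the intersection of their answers.*
2. *If $\mathcal W$ is not an oligarchy, some aggregator for two agents returns exactly the union of their answers.*

*If $F$ has size $O(N^e)$, so do these aggregators.*

*Proof.* (1) Let $S$ be a minimal winning set. If $S$ were a singleton, properness would make $\mathcal W$ a dictatorship. So $|S|\ge2$. Give $D_1$ to one member of $S$, give $D_2$ to its other members, and give the empty instance to everyone else. Then apply $F$.

(2) Let $S_1\ne S_2$ be minimal winning sets. Give $D_1$ to $S_1\setminus S_2$, give $D_2$ to $S_2\setminus S_1$, give $D_1\cup D_2$ to $S_1\cap S_2$, and give the empty instance to everyone else. An answer of $D_j$ is supported by all of $S_j$. Any other tuple is supported only within $S_1\cap S_2$, which is not winning. ∎

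**Definition 5 (Additivity).** A CQ $\varphi$ is *additive* if its *answer sets*, the sets $\mathit{ans}(D,\varphi)$ for arbitrary instances $D$, are closed under binary union.

Additivity is decidable. By (4), $\mathrm{cl}(J)=\mathit{ans}(\Lambda_\varphi(J),\varphi)$ is the least answer set containing $J$. So $\varphi$ is additive exactly when $\mathrm{cl}(J)=\bigcup_{u\in J}\mathrm{cl}(\{u\})$ for all finite $J$. If $\varphi$ has $m$ atoms, every match lies in at most $m$ blocks. It is therefore enough to check the sets with $|J|\le m$, of which there are finitely many up to renaming.

**Theorem 9.** *For a CQ $\varphi$, the voting rules that can be implemented in linear size are:*

1. *all voting rules, if $\varphi$ is head-dominated and additive;*
2. *exactly the oligarchies, if $\varphi$ is head-dominated and not additive;*
3. *exactly the dictatorships, if $\varphi$ is not head-dominated.*

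*The classification is the same for size $O(N^{1+\delta})$, for some $\delta>0$ that depends only on $\varphi$. Moreover, every voting rule that can be implemented for $\varphi$ at all can be implemented in size $O(N^{w(\varphi)})$.*

*Proof.* A dictatorship is implemented by copying one source. An oligarchy is implemented in size $O(N^{w(\varphi)})$ by applying Theorem 2 to its members.

Suppose that $\varphi$ is additive, and let $B$ be the set of tuples whose supporters win. It is a union of intersections of the sources' answers. Each intersection is an answer set by (4), so $B$ is an answer set. By (4) again, $\Lambda_\varphi(B)$ returns exactly $B$. By (2) it has size $O(N^{w(\varphi)})$.

Suppose next that some non-oligarchic rule is implemented, in any size. Given instances $D_1$ and $D_2$, freeze their nulls to constants that occur in neither. Apply the aggregator of Lemma 8(2), and turn the frozen constants back into fresh nulls. The result returns exactly $\mathit{ans}(D_1,\varphi)\cup\mathit{ans}(D_2,\varphi)$. So $\varphi$ is additive.

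This proves cases 1 and 2 and the last claim. Case 3, also for size $O(N^{1+\delta})$, follows from Lemma 8(1) and Theorem 6. ∎

The first three queries of Example 1 fall under cases 1, 2 and 3 respectively.

The language of conjunctive queries in [3] also allows unions. For majority and the other non-oligarchic rules, we can determine when linear size suffices for these queries too.

**Theorem 10.** *Let $\psi$ be a UCQ and let $\mathcal W$ be a voting rule that is not an oligarchy. Then $\mathcal W$ can be implemented for $\psi$ in linear size if and only if it can be implemented at all and every disjunct of $\psi$ is guarded. If some disjunct is not guarded, then size $O(N^{1+\delta})$ is impossible for some $\delta>0$.*

*Proof.* Let $\psi$ have $s$ disjuncts and free variables $x_1,\dots,x_k$. If all disjuncts are guarded, the sources have at most $sN$ answers in total. Take any implementation and keep only the image of one match for each answer. This gives linear size.

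Now let a disjunct $\varphi$ be unguarded, so that $k\ge2$. Suppose that $\mathcal W$ is implemented in size $O(N^{1+\delta})$, with $\delta$ sufficiently small. By Lemma 8(1) and Theorem 6, all disjuncts are head-dominated.

A *cylinder intersection* [2] in $[r]^k$ is an intersection of $k$ sets, the $i$-th of which does not depend on coordinate $i$. There are at most $2^{kr^{k-1}}$ of them, including the empty set. For $r=sk+1$ we have $2^{skr^{k-1}}<2^{r^k}$. So some $J\subseteq[r]^k$ is not a union of $s$ cylinder intersections.

Let $L$ be large. For $j\in[r]^k$, the *cell* of $j$ consists of the $L^k$ tuples whose $i$-th entry is a constant $(i,j_i,l)$ with $l\in[L]$. Let $D_j$ be the union of the images of $\varphi$ under all assignments that send $\vec x$ into this cell and all existential variables to one further constant. Since $\varphi$ is unguarded, $|D_j|=O(L^{k-1})$. The instance $D_j$ returns its whole cell. It returns no tuple of another cell, because such a tuple contains a constant absent from $D_j$.

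Combine the instances $D_j$ for $j\in J$ one at a time by Lemma 8(2), freezing nulls after each step. The result $D$ returns the cells of $J$ and no tuple of another cell. Its size is $O(L^{(k-1)(1+\delta)^{|J|}})$, which is $o(L^k)$ for small $\delta$. So the guarded disjuncts return only $o(L^k)$ tuples on $D$.

Choose $l(i,t)\in[L]$ uniformly and independently for $i\in[k]$ and $t\in[r]$. Represent each $j\in[r]^k$ by the tuple with entries $(i,j_i,l(i,j_i))$. This tuple is uniform in its cell. So for large $L$ there is a choice under which no guarded disjunct returns any representative.

In an unguarded, head-dominated disjunct, every component omits some free variable. A tuple is an answer exactly when each component can be matched. Hence the indices $j$ whose representatives this disjunct returns form a cylinder intersection. Thus $J$ is a union of at most $s$ cylinder intersections, a contradiction. ∎

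## 6 Acyclic Queries

The exponent $\delta$ in Theorem 6 is small. For acyclic queries and many agents, we can nearly match the upper bound of Theorem 2. A CQ is *acyclic* if it has a *join tree*: a tree on its atoms in which the atoms containing any given variable form a subtree.

**Theorem 11.** *Let $\varphi$ be an acyclic CQ with $k$ free variables and width $w>1$, and let $n\ge K\ge2$. If an aggregator of size $O(N^e)$ satisfies $U$ and $G_K$ for $\varphi$, then*

$$e\ge w-\frac{2k(k+1)}K.$$

*Proof.* Let $\varphi$ have $m$ atoms. Choose a component $C$ with $\rho^*(H)=w$, where $H=H(C)$, and optimal weights $(\lambda_x)_{x\in H}$. Since $w>1$, the component has at least two atoms.

*The profile.* Let $\ell=\lceil K/2\rceil$ and let $q>n$ be a large prime. Let $V_x$ consist of the $q^{\lfloor\ell\lambda_x\rfloor}$ polynomials over $\mathbb F_q$ of degree less than $\lfloor\ell\lambda_x\rfloor$, including zero. The grid $\Omega=\prod_xV_x$ satisfies $|\Omega|\ge q^{\ell w-k}$, and $|\pi_{H_\alpha}\Omega|\le q^\ell$ for every atom $\alpha$.

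For a tuple $v$ of such polynomials, let $h_i(v)$ be the tuple of their values at the point $i\in[n]$. Since $\lambda_x\le1$, two distinct tuples agree under $h_i$ for at most $\ell-1$ indices $i$.

Choose independent fair bits $T_i(c)$ for $i\in[n]$ and $c\in\mathbb F_q^H$. The sets $h_i^{-1}(c)$ are products and hence closed. Apply Lemma 3 to those with $T_i(c)=1$. This gives sources with $|D_i|\le mq^{\ell+k}$, in which $\hat v$ has support $\sum_iT_i(h_i(v))$.

*No large rectangles.* Put $s=\lceil\log^2q\rceil$ and $t=n!\,s^n$. We claim that the following holds with probability $1-o(1)$:

> (∗) For every $X\subseteq H$ and all sets $P\subseteq\pi_X\Omega$ and $Q\subseteq\pi_{H\setminus X}\Omega$ of size at least $t$, some element of $P\times Q$ has support less than $K$.

The sunflower lemma [7] says that among more than $n!(s-1)^n$ distinct sets of size $n$, there are $s$ whose pairwise intersections all coincide. Apply it to the sets $\{(i,h_i(v)):i\in[n]\}$, which are distinct for distinct $v$ because $n\ge\ell$. We obtain $s$-element subsets $P'\subseteq P$ and $Q'\subseteq Q$, on each of which every $h_i$ is either constant or injective. On each of them, at most $\ell-1$ of the maps are constant. So $h_i$ is injective on $P'\times Q'$ for all but at most $2\ell-2<K$ indices.

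Fix such a pair $P',Q'$. For each $v\in P'\times Q'$, consider the event that $T_i(h_i(v))=0$ at all the injective indices. These $s^2$ events are independent. Each has probability at least $2^{-n}$ and implies that $v$ has support less than $K$. So the probability that none occurs is at most $\exp(-2^{-n}s^2)$. There are at most $2^k|\Omega|^s=\exp(O(s\log q))$ triples $(X,P',Q')$, and the claim follows.

By (3), with probability at least $2^{-n-1}$, at least $2^{-n-1}|\Omega|$ grid tuples have support $n$. Fix bits for which this and (∗) both hold, and let $D$ be the aggregated instance.

*Charging answers to facts.* A *grid match* is a match in $D$ whose answer is a grid tuple. Fix a grid match $g$. Deleting an edge of the join tree splits the atoms into two sides. The variables that occur on both sides occur in both ends of the edge. Consider all grid matches that agree with $g$ on these shared variables. Call a side *light* if these matches have fewer than $t$ different restrictions to the variables of $H$ on that side.

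At least one side is light. Indeed, any two of these matches can be glued, taking one on each side, and the result is again a grid match. Let $X$ be the set of variables of $H$ on the first side. Distinct restrictions to the second side differ on $H\setminus X$, since the shared variables are fixed. If neither side were light, $D$ would return a whole product $P\times Q$ as in (∗), contrary to $G_K$.

Direct each edge away from a light side. The directed tree has a sink $\alpha$, and every branch at $\alpha$ is light. Hence the grid matches that agree with $g$ on the variables of $\alpha$ produce at most $t^m$ different answers.

By $U$, each grid tuple of support $n$ has a grid match $g$. Charge the tuple to the pair $(\alpha,g(\alpha))$, where $\alpha$ is a sink for $g$. There are at most $m|D|$ pairs, and each is charged at most $t^m$ times. Since $t=q^{o(1)}$,

$$|D|\ge\frac{2^{-n-1}|\Omega|}{m\,t^m}\ge q^{\ell w-k-o(1)}.$$

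On the other hand $N=O(q^{\ell+k})$. Letting $q$ grow gives

$$e\ge\frac{\ell w-k}{\ell+k}=w-\frac{k(w+1)}{\ell+k}.$$

The theorem follows because $w\le k$ and $\ell\ge K/2$. ∎

The intersection rule requires $G_n$, and majority requires $G_K$ with $K>n/2$. By Theorems 9 and 11, the optimal exponent for the intersection therefore lies between $w-c/n$ and $w$, where $c$ depends only on $\varphi$. The same holds for majority whenever majority can be implemented.

For example, the star with $k\ge2$ leaves is additive, since its canonical instance on $J$ returns exactly $J$. Its optimal exponent for majority thus tends to $k$, which is the exponent of simply listing the answers.

## 7 Conclusions and Related Work

We have studied the commutation problem of [3] for aggregators that are restricted only in size. For conjunctive queries, head domination marks exactly where a linear-size database can keep all unanimous answers while rejecting those with a single supporter. Beyond that boundary, the only voting rules available in near-linear size are the dictatorships.

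This impossibility has a different cause from those in [5, 6]. For the query $\exists y\,(R(x,y)\wedge S(y,z))$, every finite binary relation is an answer set, so no vote on the answers is ever inconsistent. The obstacle is that the outcome cannot be stored compactly in a database to which the *same* query is posed, as (1) requires. If the query may be rewritten and may grow with $n$, storing the sources side by side is enough.

Several questions remain open. For cyclic queries that are not head-dominated, we only place the optimal exponent for the intersection between $1+\delta$ and $w(\varphi)$. For unions of conjunctive queries under oligarchic rules, Theorem 6 gives only a necessary condition. Our lower bounds are worst-case statements and do not cover aggregators that may err on a small fraction of the answers. Finally, we have assumed no integrity constraints, and keys on the sources may move the boundary.
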